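\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\VV}{\boldsymbol{\theta}}
\newcommand{\Vn}{\theta_n}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\intO}[1]{\int_{\Omega}#1\,dx}
\newcommand{\intOt}[1]{\int_{\Omega_t}#1\,dx}
\newcommand{\intS}[1]{\int_{\Sigma}#1\,d\sigma}

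\begin{document}

\title{A short proof of the shape gradient formula for the coupled complex boundary method in a Stokes free boundary problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rabago and Notsu recast a free boundary problem for the Stokes equations as the minimization of the imaginary part of the solution to a complex Robin problem, and found a boundary formula for the shape derivative of this cost. A short proof of their formula is given. It rests on one estimate, the Lipschitz dependence of the transported solution on the deformation, which is used twice. For deformations that preserve the domain, the estimate gives the regularity needed to write the formula. For general deformations, it shows that the cost agrees, up to a quadratic error, with a Lagrangian in which the state and the adjoint are frozen. Only integrals of fixed functions then have to be differentiated. The proof covers a $\mathcal{C}^{1,1}$ free boundary, a Lipschitz fixed boundary, an $H^1$ force, $H^{1/2}$ Dirichlet data, and $\mathcal{C}^1$ deformation fields that vanish on the fixed boundary. This includes the original setting.

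\medskip
\noindent\textit{Keywords:} coupled complex boundary method, Stokes equations, shape derivative, adjoint method.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A viscous fluid that surrounds a solid body and has a free outer surface must satisfy two conditions on that surface: the forces balance, and no fluid crosses it. One can look for the surface by minimizing a cost that measures the failure of these conditions. This note concerns the derivative of one such cost.

\textit{Main Problem.} Let $A,B\subset\R^d$, $d\geqslant2$, be bounded domains with $\overline A\subset B$. The fluid fills $\Omega=B\setminus\overline A$. The boundary $\Gamma=\partial A$ is fixed, and $\Sigma=\partial B$, with outward unit normal $\nn$, is free. Given a viscosity $\alpha>0$, a force $\ff$ and a boundary velocity $\bg$, one seeks $\Sigma$, $\uu$ and $p$ such that
\begin{equation}\label{eq:FSP}
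\left\{
\begin{aligned}
-\alpha\Delta\uu+\nabla p=\ff,\quad \dive\uu&=0&&\text{in }\Omega,\\
\uu&=\bg&&\text{on }\Gamma,\\
-p\nn+\alpha\partial_{\nn}\uu=\mathbf 0,\quad \uu\cdot\nn&=0&&\text{on }\Sigma.
\end{aligned}
\right.
\end{equation}
Rabago and Notsu \cite{RN23} treat \eqref{eq:FSP} by the coupled complex boundary method (CCBM) of \cite{CGHZ14}. They merge the two conditions on $\Sigma$ into a complex Robin condition, and their cost $J(\Omega)$ is half the squared $L^2$ norm of the imaginary part of the solution. Their main theorem \cite[Prop.~3.6]{RN23} expresses the shape derivative of $J$ as an integral over $\Sigma$, for an $H^1$ force and for domains and deformation fields of class $\mathcal C^{1,1}$. Our aim is a simpler proof of that theorem.

\textit{Known approaches.} The proof in \cite[Sec.~3.3]{RN23} uses the rearrangement method of Ito, Kunisch and Peichl \cite{IKP08}. It establishes a H\"older estimate for the transported state and differentiates the coefficients of the transported equation. The resulting volume and surface integrals are then reduced to boundary form through a long chain of cancellations. The $H^2\times H^1$ regularity needed for this reduction is stated there without proof. A second derivation, by the chain rule, assumes $\mathcal C^{2,1}$ regularity \cite[App.~C]{RN23}. The rearrangement method is also used in later work on CCBM for Stokes flow \cite{RAN24}.

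The averaged adjoint method \cite{LS16} and the implicit function theorem \cite{LLN20} offer general routes to the volume expression of a shape derivative. The regularity of the solutions and the passage to the boundary remain separate steps. C\'ea's method \cite{Cea86} reaches the boundary expression directly, by differentiating a Lagrangian with the state and the adjoint held fixed, but it is formal. Delfour and Zol\'esio justify such computations by extending the functions beyond $\Omega$ and applying a theorem on the derivative of a minimax \cite[Chap.~10]{DZ11}. The hypotheses of that theorem involve the convergence of both the perturbed states and the perturbed adjoints. See \cite{GMZ07} for Stokes flow with Dirichlet conditions on smooth domains.

\textit{New strategy and novelty.} We extend the state and the adjoint of the unperturbed domain across $\Sigma$, and insert these fixed functions in the Lagrangian of the perturbed domain $\Omega_t$. If $L(t)$ denotes the result, we show directly that
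\begin{equation}\label{eq:idea}
J(\Omega_t)=L(t)+O(t^2).
\end{equation}
The derivative $L'(0)$ is an integral over $\Sigma$ from the outset, and one use of the Robin condition turns it into the desired formula.

The ingredients have precedents. The frozen Lagrangian is C\'ea's, and the use of extensions is due to Delfour and Zol\'esio. Testing the adjoint equation with a difference of states comes from \cite{IKP08}. The quadratic error in \eqref{eq:idea} has the same origin as in adjoint error correction \cite{PG00}. Our regularity proof is Nirenberg's method of translations \cite{Nir55}, phrased in terms of deformations that preserve the domain; interior deformations are used in this way in \cite[Sec.~5]{BFL16}. What we add is that, for this problem, one elementary estimate gives both the regularity and \eqref{eq:idea} when $\Sigma$ is only $\mathcal C^{1,1}$.

\textit{Contributions to the literature.} The formula is due to Rabago and Notsu. The present proof has the following features.
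\begin{itemize}
\item Neither the state nor the transported equation is differentiated in $t$. There is no volume expression to convert, no minimax theorem, and no perturbed adjoint.
\item The required regularity is proved, and it is needed on the unperturbed domain only. No lemma of \cite{RN23} is quoted. Apart from basic Hilbert and Sobolev space theory and changes of variables, we use only the surjectivity of the divergence.
\item With $\Sigma$ of class $\mathcal C^{1,1}$ and $\ff\in H^1$ as before, it suffices that $\Gamma$ be Lipschitz, that $\bg\in H^{1/2}(\Gamma)^d$, and that the deformation field be $\mathcal C^1$ and vanish on $\Gamma$.
\end{itemize}

Section~\ref{sec:ccbm} writes the state and the adjoint as two instances of one well-posed problem. Section~\ref{sec:derivative} states and proves the theorem, and Section~\ref{sec:conclusion} concludes. Two standard calculus facts are proved in Appendix~\ref{app}.

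\section{CCBM in the shape optimization setting}\label{sec:ccbm}

Throughout the paper we assume the following.
\begin{itemize}
\item[(H)] The set $\Omega=B\setminus\overline A$ is a connected Lipschitz domain, $\Sigma$ is of class $\mathcal C^{1,1}$, $U$ is a bounded open set containing $\overline\Omega$, $\ff\in H^1(U)^d$, and $\bg\in H^{1/2}(\Gamma)^d$.
\end{itemize}
Only the values of $\ff$ near $\overline\Omega$ matter, so after a cutoff we take $\ff\in H^1(\R^d)^d$.

\subsection{The state, the cost and the adjoint}

The state $(\uu,p)$ is the complex-valued solution of
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
-\alpha\Delta\uu+\nabla p=\ff,\quad \dive\uu&=0&&\text{in }\Omega,\\
\uu&=\bg&&\text{on }\Gamma,\\
-p\nn+\alpha\partial_{\nn}\uu+i(\uu\cdot\nn)\nn&=\mathbf 0&&\text{on }\Sigma.
\end{aligned}
\right.
\end{equation}
With $\uu_i=\Im\uu$ and $p_i=\Im p$, the cost is
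\[
J(\Omega)=\frac12\intO{\left(|\uu_i|^2+|p_i|^2\right)}.
\]
The adjoint $(\vv,q)$ solves
\begin{equation}\label{eq:adjoint}
\left\{
\begin{aligned}
-\alpha\Delta\vv+\nabla q=\uu_i,\quad -\dive\vv&=p_i&&\text{in }\Omega,\\
\vv&=\mathbf 0&&\text{on }\Gamma,\\
-q\nn+\alpha\partial_{\nn}\vv-i(\vv\cdot\nn)\nn&=\mathbf 0&&\text{on }\Sigma.
\end{aligned}
\right.
\end{equation}

\subsection{Well-posedness of the state and adjoint problems}

\textbf{Notations.} Lebesgue and Sobolev spaces are complex, while deformations are real. The products ``$\cdot$'' and ``$:$'' are bilinear, with no conjugation. We write $D\bphi$ for the Jacobian matrix, $\nabla\bphi=(D\bphi)^\top$, $\partial_{\nn}\bphi=(D\bphi)\nn$ and $\varphi_n=\bphi\cdot\nn$. Let
\[
V=\{\bphi\in H^1(\Omega)^d\mid\bphi=\mathbf 0\text{ on }\Gamma\},\qquad
X=H^1(\Omega)^d\times L^2(\Omega),\qquad X_0=V\times L^2(\Omega).
\]
For $\zeta=(\bphi,\lambda)$ and $\eta=(\bpsi,\mu)$ in $X$, define the bounded \emph{symmetric} bilinear form
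\[
a(\zeta,\eta)=a_\Omega(\zeta,\eta)=\intO{\left(\alpha\nabla\bphi:\nabla\bpsi-\lambda\dive\bpsi-\mu\dive\bphi\right)}+i\intS{\varphi_n\psi_n}.
\]

Given $k=(\mathbf k_1,k_2)\in L^2(\Omega)^{d+1}$ and $\bg_0\in H^{1/2}(\Gamma)^d$, consider the problem of finding $\zeta=(\bphi,\lambda)\in X$ with
\begin{equation}\label{eq:weak}
\bphi=\bg_0\ \text{ on }\Gamma,\qquad a_\Omega(\zeta,\eta)=\intO{k\cdot\eta}\quad\text{for all }\eta\in X_0.
\end{equation}
It is the weak form of the equations $-\alpha\Delta\bphi+\nabla\lambda=\mathbf k_1$ and $-\dive\bphi=k_2$ with the Robin condition of \eqref{eq:state}. Conjugation changes the sign of $i$ in \eqref{eq:adjoint}, so both systems are of this type:
\begin{align*}
z&:=(\uu,p)&&\text{solves \eqref{eq:weak} with }k=(\ff,0),\ \bg_0=\bg;\\
y&:=(\ww,r):=(\overline\vv,\overline q)&&\text{solves \eqref{eq:weak} with }k=z_i:=(\uu_i,p_i),\ \bg_0=\mathbf 0.
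\end{align*}
The next lemma is the usual saddle point argument. It needs only Lipschitz regularity of $\Sigma$.

\begin{lemma}\label{lem:wellposed}
The map $\zeta\mapsto a(\zeta,\cdot)$ is an isomorphism from $X_0$ onto its dual. In particular, \eqref{eq:weak} has a unique solution.
\end{lemma}

\begin{proof}
On a bounded connected Lipschitz domain, the divergence maps $H^1_0(\Omega)^d$ onto the $L^2$ functions of mean zero \cite[Chap.~I, Cor.~2.4]{GR86}. The space $V$ contains a field equal to $x$ near $\Sigma$, and its flux $d|B|$ is not zero. Hence $\dive:V\to L^2(\Omega)$ is onto. Let $N$ be its kernel, and put $a_0(\bphi,\bpsi)=a((\bphi,0),(\bpsi,0))$. Since $\Re a_0(\bpsi,\overline\bpsi)=\alpha\|\nabla\bpsi\|_{L^2}^2$, Poincar\'e's inequality makes $a_0$ coercive on $V$.

Write a given functional as $\ell(\bpsi,\mu)=\ell_1(\bpsi)+\intO{h\mu}$, and choose $\bphi_0\in V$ with $-\dive\bphi_0=h$. The Lax--Milgram lemma gives $\bphi\in\bphi_0+N$ such that $a_0(\bphi,\cdot)-\ell_1$ vanishes on $N$. As $\dive:V/N\to L^2(\Omega)$ is an isomorphism, this functional equals $\bpsi\mapsto\intO{\lambda\dive\bpsi}$ for some $\lambda\in L^2(\Omega)$. Then $a((\bphi,\lambda),\cdot)=\ell$.

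If $\ell=0$, then $\dive\bphi=0$, testing with $(\overline\bphi,0)$ gives $\bphi=\mathbf 0$, and surjectivity of the divergence gives $\lambda=0$. The inverse is bounded by the open mapping theorem. To solve \eqref{eq:weak}, subtract an $H^1$ lifting of $\bg_0$.
\end{proof}

\section{Computation of the shape derivative}\label{sec:derivative}

\subsection{Some facts from shape calculus}

Let $\boldsymbol\Theta=\{\VV\in\mathcal C^1(\overline U;\R^d)\mid\VV=\mathbf 0\text{ on }\Gamma\}$. This space contains the $\mathcal C^{1,1}$ fields used in \cite{RN23}. We call $J$ \emph{shape differentiable} at $\Omega$ if
\[
dJ(\Omega)[\VV]=\lim_{t\to0}\frac{J((id+t\VV)(\Omega))-J(\Omega)}{t}
\]
exists for all $\VV\in\boldsymbol\Theta$ and is linear and continuous in $\VV$.

Put $E=\R^d\setminus\overline A$. A family $(T_t)_{|t|<\varepsilon}$ of $\mathcal C^1$ diffeomorphisms of $\R^d$ is \emph{admissible} if $T_t=id$ outside a fixed compact set $K\subset E$ and $\|T_t-id\|_{\mathcal C^1}=O(t)$. In that case $\Omega_t=T_t(\Omega)$ is a connected Lipschitz domain bounded by $\Gamma$ and the $\mathcal C^1$ surface $\Sigma_t=T_t(\Sigma)$, whose normal we denote by $\nn_t$. With $M_t=(DT_t)^{-\top}$, the volume Jacobian, the surface Jacobian and the transported normal are
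\[
I_t=\det DT_t,\qquad\omega_t=I_t|M_t\nn|,\qquad\nn^t:=\nn_t\circ T_t=\frac{M_t\nn}{|M_t\nn|}.
\]
Each of $M_t$, $I_t$, $\omega_t$ and $\nn^t$ differs from its value at $t=0$ by $O(t)$, uniformly in $x$.

The following standard facts are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:composition}
Let $(T_t)$ be admissible.
\begin{enumerate}
\item[(i)] If $h\in H^{m+1}_{\rm loc}(E)$ with $m\in\{0,1\}$, then $\|h\circ T_t-h\|_{H^m(E)}=O(t)$.
\item[(ii)] If moreover $T_t=id+t\VV$, then $(h\circ T_t-h)/t\to(Dh)\VV$ in $H^m(E)$.
\item[(iii)] If $T_t=id+t\VV$ and $h\in W^{1,1}_{\rm loc}(E)$ is integrable on $\Omega$, then
\[
\frac{d}{dt}\Big|_{t=0}\intOt{h}=\intS{h\Vn}.
\]
\end{enumerate}
\end{lemma}

\subsection{Some identities from tangential calculus}

The tangential operators are $D_\Sigma\bphi=D\bphi-\partial_{\nn}\bphi\otimes\nn$, $\nabla_\Sigma\bphi=(D_\Sigma\bphi)^\top$ and $\dive_\Sigma\bphi=\tr D_\Sigma\bphi$. Fields that are $H^2$ near $\Sigma$ have traces in $H^1(\Sigma)^d$, and on $\Sigma$ they satisfy
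\begin{equation}\label{eq:split}
\nabla\bphi:\nabla\bpsi=\nabla_\Sigma\bphi:\nabla_\Sigma\bpsi+\partial_{\nn}\bphi\cdot\partial_{\nn}\bpsi,
\qquad
\dive\bphi=\dive_\Sigma\bphi+\nn\cdot\partial_{\nn}\bphi.
\end{equation}
Since $\Sigma$ is $\mathcal C^{1,1}$, the normal is Lipschitz, and $D_\Sigma\nn$ is bounded and symmetric almost everywhere. The mean curvature is $\kappa=\dive_\Sigma\nn$. The tangential Stokes formula (see Appendix~\ref{app}) reads
\begin{equation}\label{eq:stokes}
\intS{\dive_\Sigma\bphi}=\intS{\kappa\varphi_n},\qquad\bphi\in W^{1,1}(\Sigma)^d.
\end{equation}
As usual, it defines the tangential derivatives of $L^2(\Sigma)$ functions by duality. For $h\in L^2(\Sigma)$, $\rho\in L^\infty(\Sigma)$ and $\bphi,\bpsi\in H^1(\Sigma)^d$, this means
\begin{equation}\label{eq:duality}
\begin{aligned}
\intS{\nabla_\Sigma h\cdot\bpsi}&:=\intS{h\,(\kappa\psi_n-\dive_\Sigma\bpsi)},\\
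\intS{\dive_\Sigma(\rho\nabla_\Sigma\bphi)\cdot\bpsi}&:=-\intS{\rho\,\nabla_\Sigma\bphi:\nabla_\Sigma\bpsi}.
\end{aligned}
\end{equation}

\subsection{Computation of the shape gradient}

We can now state the theorem of Rabago and Notsu, under the slightly weaker hypotheses used here.

\begin{proposition}\label{prop:main}
Assume {\rm(H)}, and let $(\uu,p)$ and $(\vv,q)$ solve \eqref{eq:state} and \eqref{eq:adjoint}. Both pairs are of class $H^2\times H^1$ in $\Omega$ away from $\Gamma$, up to $\Sigma$. The cost $J$ is shape differentiable at $\Omega$, and for every $\VV\in\boldsymbol\Theta$,
\begin{equation}\label{eq:main}
dJ(\Omega)[\VV]=\intS{\left[\Im\{\BB[\Vn]\cdot\overline\vv\}+\frac12\left(|\uu_i|^2+|p_i|^2\right)\Vn\right]},
\end{equation}
where
\begin{align*}
\BB[\Vn]&=\ff\Vn-\nabla_\Sigma(p\Vn)+\dive_\Sigma[\alpha(\nabla_\Sigma\uu)\Vn]+i\dive_\Sigma(\Vn\uu)\nn+i(\uu\cdot\nn)\nabla_\Sigma\Vn\\
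&\qquad-\kappa\left[-p\nn+i(\uu\cdot\nn)\nn\right]\Vn.
\end{align*}
The second and third terms of $\BB[\Vn]$ are understood in the sense of \eqref{eq:duality}.
\end{proposition}

Written out with \eqref{eq:duality} and $\ww=\overline\vv$, the pairing in \eqref{eq:main} is
\begin{equation}\label{eq:pairing}
\begin{aligned}
\intS{\BB[\Vn]\cdot\ww}&=\intS{\left(\ff\cdot\ww-\alpha\nabla_\Sigma\uu:\nabla_\Sigma\ww+p\dive_\Sigma\ww\right)\Vn}\\
&\quad+i\intS{\left[w_n\dive_\Sigma(\Vn\uu)+u_n\ww\cdot\nabla_\Sigma\Vn-\kappa\Vn u_nw_n\right]}.
\end{aligned}
\end{equation}

\begin{remark}
In the statement of \cite[Prop.~3.6]{RN23}, the integrand of \eqref{eq:main} is called $g_\Sigma$ and is multiplied once more by $\nn\cdot\VV$. This factor is a misprint, since $g_\Sigma$ is already linear in $\Vn$. Both derivations in that paper end with \eqref{eq:main}, and the two weakly defined terms arise there from the integrations by parts \eqref{eq:duality}.
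\end{remark}

The proof takes four lemmas. The first is the estimate that we use twice. For an admissible family, composition with $T_t$ maps the spaces $X$ and $X_0$ of $\Omega_t$ onto those of $\Omega$. For $\zeta=(\bphi,\lambda)$ and $\eta=(\bpsi,\mu)$ in $X$, a change of variables gives
\begin{align*}
a^t(\zeta,\eta)&:=a_{\Omega_t}(\zeta\circ T_t^{-1},\eta\circ T_t^{-1})\\
&\phantom{:}=\intO{\left[\alpha(M_t\nabla\bphi):(M_t\nabla\bpsi)-\lambda\tr(M_t\nabla\bpsi)-\mu\tr(M_t\nabla\bphi)\right]I_t}\\
&\qquad+i\intS{(\bphi\cdot\nn^t)(\bpsi\cdot\nn^t)\,\omega_t}.
\end{align*}
Every coefficient is within $O(t)$ of its value at $t=0$. Hence, with $c$ independent of $t$,
\begin{equation}\label{eq:forms}
|(a^t-a)(\zeta,\eta)|\leqslant c|t|\,\|\zeta\|_X\|\eta\|_X.
\end{equation}

\begin{lemma}[Lipschitz dependence]\label{lem:lipschitz}
Let $k\in H^1_{\rm loc}(E)^{d+1}$ be square integrable on $\Omega$, let $\bg_0\in H^{1/2}(\Gamma)^d$, and let $(T_t)$ be admissible. If $\zeta$ and $\zeta_t$ solve \eqref{eq:weak} on $\Omega$ and on $\Omega_t$, respectively, then $\|\zeta_t\circ T_t-\zeta\|_X=O(t)$.
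\end{lemma}

\begin{proof}
Put $\zeta^t=\zeta_t\circ T_t$. Then $\zeta^t-\zeta\in X_0$, and subtracting the two equations gives
\[
a(\zeta^t-\zeta,\eta)=\intO{(I_t\,k\circ T_t-k)\cdot\eta}-(a^t-a)(\zeta^t,\eta),\qquad\eta\in X_0.
\]
By Lemma~\ref{lem:wellposed}, Lemma~\ref{lem:composition}(i) and \eqref{eq:forms},
\[
\|\zeta^t-\zeta\|_X\leqslant c|t|\left(1+\|\zeta\|_X+\|\zeta^t-\zeta\|_X\right).
\]
For small $t$, the last term is absorbed by the left side.
\end{proof}

The first application is to deformations that map $\Omega$ onto itself.

\begin{lemma}[Regularity]\label{lem:regularity}
For data as in Lemma~\ref{lem:lipschitz}, the solution $\zeta=(\bphi,\lambda)$ of \eqref{eq:weak} extends to an element of $H^2_{\rm loc}(E)^d\times H^1_{\rm loc}(E)$. The Robin condition holds almost everywhere on $\Sigma$.
\end{lemma}

\begin{proof}
\underline{Step 1.} If $(T_t)$ is admissible and $T_t(\Omega)=\Omega$, then $\zeta_t=\zeta$ by uniqueness, so
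\begin{equation}\label{eq:slide}
\|\zeta\circ T_t-\zeta\|_X=O(t).
\end{equation}
Take $T_t=id+t\chi\mathbf e_j$ with $\chi\in\mathcal C_c^\infty(\Omega)$ and $1\leqslant j\leqslant d$. Where $\chi=1$, estimate \eqref{eq:slide} bounds the difference quotients of $\nabla\bphi$ and $\lambda$ in $L^2$. Thus $\zeta\in H^2_{\rm loc}(\Omega)^d\times H^1_{\rm loc}(\Omega)$.

Next fix a point of $\Sigma$. The problem is invariant under rigid motions, so we may assume that the point is $0$ and that $\Omega$ is given near it by $x_d<\gamma(x')$, with $\gamma\in\mathcal C^{1,1}(\R^{d-1})$ and $\gamma(0)=0$. Let $\Phi(x)=(x',x_d+\gamma(x'))$, and let $\chi$ be a smooth cutoff with small support that equals $1$ near $0$. For $j<d$, the maps
\[
T_t=\Phi\circ(id+t\chi\mathbf e_j)\circ\Phi^{-1}
\]
preserve $\Omega$. They are admissible because $D\Phi$ is Lipschitz. Write $(\hat\bphi,\hat\lambda)=\zeta\circ\Phi$. On a small half-ball $Q=\{|x|<\varrho,\ x_d<0\}$, estimate \eqref{eq:slide} bounds the difference quotients of $\nabla\hat\bphi$ and $\hat\lambda$ in the direction $\mathbf e_j$. Hence $\partial_j\nabla\hat\bphi$ and $\partial_j\hat\lambda$ lie in $L^2(Q)$ for all $j<d$.

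\underline{Step 2.} The remaining derivatives are $\mathbf b=\partial_d^2\hat\bphi$ and $\beta=\partial_d\hat\lambda$, which lie in $L^2_{\rm loc}(Q)$ by interior regularity. Put $\bnu=(-\nabla\gamma,1)$. Since $D^2\gamma$ is bounded, the chain rule and Step~1 give
\[
(\partial_j\partial_l\bphi)\circ\Phi\equiv\nu_j\nu_l\mathbf b\quad(1\leqslant j,l\leqslant d),\qquad(\nabla\lambda)\circ\Phi\equiv\beta\bnu,
\]
where $\equiv$ denotes equality modulo $L^2(Q)$. The equations $-\alpha\Delta\bphi+\nabla\lambda=\mathbf k_1$ and $-\partial_d\dive\bphi=\partial_dk_2$ therefore yield
\[
-\alpha|\bnu|^2\mathbf b+\beta\bnu\equiv\mathbf 0,\qquad\bnu\cdot\mathbf b\equiv0.
\]
Take the product of the first relation with $\bnu$. As $\bnu$ is bounded and $|\bnu|\geqslant1$, we get $\beta\equiv0$, and then $\mathbf b\equiv\mathbf 0$.

So $\zeta$ is of class $H^2\times H^1$ up to $\Sigma$. To continue it outside $B$, cut it off near $\Gamma$ and apply the Sobolev extension theorem. The Robin condition follows from \eqref{eq:weak} by Green's formula.
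\end{proof}

We apply this lemma to the state $z$ and fix an extension. Then $k=z_i$ is an allowed datum, so the lemma applies to $y$ as well. \emph{From now on, $z=(\uu,p)$ and $y=(\ww,r)$ denote these extensions, which do not depend on $t$.} They need not satisfy any equation outside $\Omega$. The second application of Lemma~\ref{lem:lipschitz} is \eqref{eq:idea}.

\begin{lemma}[Freezing the state and the adjoint]\label{lem:frozen}
For every admissible family, $J(\Omega_t)=L(t)+O(t^2)$, where
\[
L(t)=\frac12\intOt{|z_i|^2}+\Im\left\{\intOt{\ff\cdot\ww}-a_{\Omega_t}(z,y)\right\}.
\]
\end{lemma}

\begin{proof}
Let $z_t$ be the state on $\Omega_t$, and put $\delta=z_t-z$ on $\Omega_t$. By Lemmas~\ref{lem:lipschitz} and~\ref{lem:composition}(i),
\[
\delta^t:=\delta\circ T_t=(z_t\circ T_t-z)-(z\circ T_t-z)
\]
belongs to $X_0$ and has norm $O(t)$. Since $\ww=\mathbf 0$ on $\Gamma$, we may test the equation of $z_t$ with $y$. This shows that the expression in braces equals $a_{\Omega_t}(\delta,y)$. Expanding $|\Im z_t|^2=|z_i+\Im\delta|^2$, we obtain
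\[
J(\Omega_t)-L(t)=\frac12\intOt{|\Im\delta|^2}+\Im\left\{\intOt{z_i\cdot\delta}-a_{\Omega_t}(\delta,y)\right\}.
\]
The first term is $O(t^2)$. The adjoint equation and the symmetry of $a$ give $\intO{z_i\cdot\delta^t}=a(\delta^t,y)$. After a change of variables, the last expression in braces therefore equals
\[
\intO{(I_t\,z_i\circ T_t-z_i)\cdot\delta^t}-(a^t-a)(\delta^t,y)-a^t(\delta^t,y\circ T_t-y).
\]
By Lemma~\ref{lem:composition}(i) and \eqref{eq:forms}, each of these three terms is $O(t)\|\delta^t\|_X=O(t^2)$.
\end{proof}

Lemma~\ref{lem:composition}(iii) differentiates the volume integrals in $L$. The last lemma deals with its one surface integral.

\begin{lemma}\label{lem:surface}
Let $T_t=id+t\VV$ with $\VV\in\mathcal C^1_c(E;\R^d)$, and let $S(t)=\int_{\Sigma_t}(\uu\cdot\nn_t)(\ww\cdot\nn_t)\,d\sigma$. Then
\[
S'(0)=\intS{\left[\kappa\Vn u_nw_n-w_n\dive_\Sigma(\Vn\uu)-u_n\ww\cdot\nabla_\Sigma\Vn+\Vn u_n\,\nn\cdot\partial_{\nn}\ww\right]}.
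\]
\end{lemma}

\begin{proof}
We have $S(t)=\intS{((\uu\circ T_t)\cdot\nn^t)((\ww\circ T_t)\cdot\nn^t)\,\omega_t}$. Expanding the definitions gives, uniformly on $\Sigma$,
\[
\omega_t=1+t\dive_\Sigma\VV+O(t^2),\qquad\nn^t=\nn-t(D_\Sigma\VV)^\top\nn+O(t^2).
\]
By Lemma~\ref{lem:composition}(ii) and the trace theorem, $t\mapsto(\uu\circ T_t)\cdot\nn^t\in L^2(\Sigma)$ is differentiable at $0$, with derivative
\[
\Vn\,\nn\cdot\partial_{\nn}\uu+\nn\cdot(D_\Sigma\uu)\VV-\nn\cdot(D_\Sigma\VV)\uu
=\Vn\,\nn\cdot\partial_{\nn}\uu+\VV\cdot\nabla_\Sigma u_n-\uu\cdot\nabla_\Sigma\Vn.
\]
The equality is the product rule for $u_n$ and $\Vn$, in which $\uu\cdot(D_\Sigma\nn)\VV$ and $\VV\cdot(D_\Sigma\nn)\uu$ cancel by symmetry. The same holds for $\ww$, so
\begin{align*}
S'(0)=\int_\Sigma\big[\dive_\Sigma(u_nw_n\VV)&+w_n(\Vn\,\nn\cdot\partial_{\nn}\uu-\uu\cdot\nabla_\Sigma\Vn)\\
&+u_n(\Vn\,\nn\cdot\partial_{\nn}\ww-\ww\cdot\nabla_\Sigma\Vn)\big]\,d\sigma.
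\end{align*}
Apply \eqref{eq:stokes} to the first term. The trace of $\dive\uu$ vanishes, so $\nn\cdot\partial_{\nn}\uu=-\dive_\Sigma\uu$ by \eqref{eq:split}, and the second term is $-w_n\dive_\Sigma(\Vn\uu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The regularity was proved in Lemma~\ref{lem:regularity}. Let $\VV\in\boldsymbol\Theta$. For small $t$, the domain $(id+t\VV)(\Omega)$ depends only on the values of $\VV$ on $\partial\Omega$: it is the connected component of $\R^d\setminus(id+t\VV)(\partial\Omega)$ that contains a fixed point of $\Omega$. We may therefore multiply $\VV$ by a cutoff in $\mathcal C_c^\infty(U\cap E)$ that equals $1$ near $\Sigma$. Then $T_t=id+t\VV$ is admissible, and by Lemma~\ref{lem:frozen} it suffices to compute $L'(0)$.

By the definition of $a_{\Omega_t}$,
\[
L(t)=\frac12\intOt{|z_i|^2}+\Im\left\{\intOt{F}-iS(t)\right\},
\]
where $F=\ff\cdot\ww-\alpha\nabla\uu:\nabla\ww+p\dive\ww+r\dive\uu$. Both $|z_i|^2$ and $F$ are sums of products of two $H^1_{\rm loc}(E)$ functions that are square integrable on $\Omega$. Lemma~\ref{lem:composition}(iii) applies and gives
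\[
L'(0)=\frac12\intS{|z_i|^2\Vn}+\Im\left\{\intS{F\Vn}-iS'(0)\right\}.
\]
On $\Sigma$ we have $\dive\uu=0$ and $p\nn-\alpha\partial_{\nn}\uu=iu_n\nn$. Thus, by \eqref{eq:split},
\[
F=\ff\cdot\ww-\alpha\nabla_\Sigma\uu:\nabla_\Sigma\ww+p\dive_\Sigma\ww+iu_n\,\nn\cdot\partial_{\nn}\ww\qquad\text{on }\Sigma.
\]
In $\intS{F\Vn}-iS'(0)$, the last term of $F$ cancels the last term in Lemma~\ref{lem:surface}. What remains is the right side of \eqref{eq:pairing}. This proves \eqref{eq:main}.

Finally, \eqref{eq:pairing} shows that \eqref{eq:main} is linear in $\VV$ and bounded by a constant times $\|\Vn\|_{W^{1,\infty}(\Sigma)}$, hence by a constant times $\|\VV\|_{\mathcal C^1}$.
\end{proof}

One more integration by parts removes the derivatives of $\Vn$.

\begin{corollary}[Hadamard form]
Assume {\rm(H)}, and put $\ww=\overline\vv$ and $\ww_\tau=\ww-w_n\nn$. Then $dJ(\Omega)[\VV]=\intS{G\,\VV\cdot\nn}$ for all $\VV\in\boldsymbol\Theta$, where $G\in L^1(\Sigma)$ is given by
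\begin{align*}
G&=\frac12\left(|\uu_i|^2+|p_i|^2\right)+\Im\left\{\ff\cdot\ww-\alpha\nabla_\Sigma\uu:\nabla_\Sigma\ww+p\dive_\Sigma\ww\right\}\\
&\qquad-\Re\left\{\uu\cdot\nabla_\Sigma w_n+\dive_\Sigma(u_n\ww_\tau)\right\}.
\end{align*}
\end{corollary}

\begin{proof}
Apply \eqref{eq:stokes} to $\Vn w_n\uu$ and to $\Vn u_n\ww_\tau$. The second line of \eqref{eq:pairing} becomes $-i\intS{[\uu\cdot\nabla_\Sigma w_n+\dive_\Sigma(u_n\ww_\tau)]\Vn}$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Under hypothesis (H), the shape gradient formula of Rabago and Notsu follows from the Lipschitz estimate of Lemma~\ref{lem:lipschitz}. That estimate makes the state and the adjoint regular enough to be extended across the free boundary, and it then allows both to be frozen at the price of an $O(t^2)$ error. The rest is the differentiation of a volume integral and a surface integral of fixed functions.

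The argument uses the fact that the condition on the moving boundary is a natural one, so that the extended adjoint is a test function on every $\Omega_t$. A Dirichlet condition on the moving boundary would call for a modified Lagrangian and is not treated here.

\begin{thebibliography}{CGHZ14}

\bibitem[BFL16]{BFL16}
G.~Bouchitt\'e, I.~Fragal\`a, and I.~Lucardesi.
A variational method for second order shape derivatives.
\emph{SIAM J. Control Optim.}, 54, 2016. arXiv:1509.00178.

\bibitem[C\'ea86]{Cea86}
J.~C\'ea.
Conception optimale ou identification de formes, calcul rapide de la d\'eriv\'ee directionnelle de la fonction co\^ut.
\emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 20:371--402, 1986.

\bibitem[CGHZ14]{CGHZ14}
X.~Cheng, R.~Gong, W.~Han, and X.~Zheng.
A novel coupled complex boundary method for solving inverse source problems.
\emph{Inverse Problems}, 30:055002, 2014.

\bibitem[DZ11]{DZ11}
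M.~C. Delfour and J.-P. Zol\'esio.
\emph{Shapes and Geometries: Metrics, Analysis, Differential Calculus, and Optimization}.
SIAM, second edition, 2011.

\bibitem[GMZ07]{GMZ07}
Z.~Gao, Y.~Ma, and H.~Zhuang.
Optimal shape design for Stokes flow via minimax differentiability.
arXiv:0704.0485, 2007.

\bibitem[GR86]{GR86}
V.~Girault and P.-A. Raviart.
\emph{Finite Element Methods for Navier--Stokes Equations}.
Springer, 1986.

\bibitem[IKP08]{IKP08}
K.~Ito, K.~Kunisch, and G.~H. Peichl.
Variational approach to shape derivatives.
\emph{ESAIM Control Optim. Calc. Var.}, 14:517--539, 2008.

\bibitem[LLN20]{LLN20}
A.~Laurain, P.~T.~P. Lopes, and J.~C. Nakasato.
An abstract Lagrangian framework for computing shape derivatives.
arXiv:2011.00873, 2020.

\bibitem[LS16]{LS16}
A.~Laurain and K.~Sturm.
Distributed shape derivative via averaged adjoint method and applications.
\emph{ESAIM Math. Model. Numer. Anal.}, 50:1241--1267, 2016.

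\bibitem[Nir55]{Nir55}
L.~Nirenberg.
Remarks on strongly elliptic partial differential equations.
\emph{Comm. Pure Appl. Math.}, 8:649--675, 1955.

\bibitem[PG00]{PG00}
N.~A. Pierce and M.~B. Giles.
Adjoint recovery of superconvergent functionals from PDE approximations.
\emph{SIAM Rev.}, 42:247--264, 2000.

\bibitem[RAN24]{RAN24}
J.~F.~T. Rabago, L.~Afraites, and H.~Notsu.
Detecting immersed obstacle in Stokes fluid flow using the coupled complex boundary method.
arXiv:2403.11819, 2024.

\bibitem[RN23]{RN23}
J.~F.~T. Rabago and H.~Notsu.
Numerical solution to a free boundary problem for the Stokes equation using the coupled complex boundary method in shape optimization settings.
arXiv:2302.11828, version of February 2023.

\end{thebibliography}

\appendix
\section{Proofs of the calculus facts}\label{app}

\subsection{Proof of Lemma~\ref{lem:composition}}

For small $t$ and $0\leqslant\tau\leqslant1$, the maps $T_{t,\tau}=id+\tau(T_t-id)$ are diffeomorphisms that preserve $K$, and they tend to $id$ in $\mathcal C^1$ as $t\to0$. For $s\in\{1,2\}$, composition with them is therefore uniformly bounded on $L^s(K)$. By density of continuous functions, it converges strongly to the identity, uniformly in $\tau$. For smooth $h$, and by density for $h\in W^{1,s}_{\rm loc}(E)$,
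\[
h\circ T_t-h=\int_0^1(Dh\circ T_{t,\tau})(T_t-id)\,d\tau.
\]
Hence $h\circ T_t-h=O(t)$ in $L^s(E)$, and $(h\circ T_t-h)/t\to(Dh)\VV$ in $L^s(E)$ when $T_t=id+t\VV$.

Taking $s=2$ gives (i) and (ii) for $m=0$. For $m=1$, apply this case to $Dh$ and use $D(h\circ T_t)=(Dh\circ T_t)DT_t$. Taking $s=1$ and using $I_t=1+t\dive\VV+O(t^2)$ gives (iii):
\[
\frac{d}{dt}\Big|_{t=0}\intO{I_t\,h\circ T_t}=\intO{\dive(h\VV)}=\intS{h\Vn}.
\]

\subsection{Proof of the tangential Stokes formula}

For smooth $h$, the divergence theorem in $B$ gives $\intS{(n_j\partial_lh-n_l\partial_jh)}=0$. The normal parts of the two derivatives cancel, so the identity also holds with the components of $\nabla_\Sigma h$ in place of those of $\nabla h$. In this form it extends by density to $h\in W^{1,1}(\Sigma)$.

Take $h=n_j\varphi_l$, which is allowed because $\nn$ is Lipschitz, and sum over $j$ and $l$. Since $|\nn|=1$, the first term sums to $\dive_\Sigma\bphi$. Since tangential gradients are orthogonal to $\nn$, the second sums to $\kappa\varphi_n$. This is \eqref{eq:stokes}.

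\end{document}
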